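# On the maximal domains of pseudoconvexity of quadratic fractional functions beyond open convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the pseudoconvexity of a quadratic fractional function on sets which need be neither open nor convex. Call a nonempty subset of $\mathbb R^n$, $n\ge2$, *thick* if each of its nonempty relatively open subsets has Hausdorff dimension greater than $n-\frac12$. Consider a nonconstant ratio of two quadratic functions on the region where its denominator is positive. We prove that it is pseudoconvex on a thick set if and only if that set lies in one of at most six explicit sets, and that the threshold $n-\frac12$ is optimal. For an affine denominator two sets suffice, which strengthens both directions of a theorem of Cambini and Martein. In this case we also find the largest Hausdorff dimension of a set of pseudoconvexity, for every inertia of the numerator, and we list the maximal open convex domains.

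**KeyWords** Generalized convexity, quadratic fractional functions, matrix pencils, Hausdorff dimension.

**2020 Mathematics Subject Classification** 26B25, 90C32, 28A78.

## 1 Introduction

A differentiable function $f$ is pseudoconvex on a set $X$ if

$$x,y\in X,\quad f(y)<f(x)\ \Rightarrow\ \nabla f(x)^T(y-x)<0. \tag{1.1}$$

This definition (see Mangasarian [10]) makes sense for any set. So does its main consequence: a point $x\in X$ with $\nabla f(x)^T(y-x)\ge0$ for all $y\in X$ is a global minimum on $X$. The classical characterizations, however, deal with convex sets. For quadratic functions they are due to Martos [11], Ferland [8], Schaible (see [2]) and Tammer [17], among others.

The ratio of a quadratic function to an affine one was treated on the whole half-space by Cambini, Crouzeix and Martein [4]. The result closest to ours is Theorem 2.5 of Cambini and Martein [5]. When the numerator is not convex, it gives six cases in which the ratio is pseudoconvex on the open convex subsets of certain regions. In all other cases it excludes every open convex set.

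We strengthen both parts of that theorem. In the six cases, (1.1) holds throughout each of two explicit sets, which may be nonconvex and even disconnected. Conversely, every set on which (1.1) holds lies in one of these two, apart from a subset of Hausdorff dimension at most $n-\frac12$. Outside the six cases, every set of dimension greater than $n-\frac12$ is excluded. The number $n-\frac12$ cannot be lowered. We bound the size of the thinner sets sharply, but we do not classify them.

In Section 2 we establish a sharp dimension bound for $C^2$ functions, which refines the second-order necessary condition of Arrow and Enthoven [1]. In Section 3 we use it to find the maximal domains of a ratio of two quadratic functions. Section 4 specializes to an affine denominator. In Section 5 we return to convex domains, and we express in terms of the data a condition on $\mathbb R^n_+$ that [5] leaves implicit for $n>3$.

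## 2 On the dimension of a set of pseudoconvexity

Consider a function $f$ of class $C^2$ on an open set $D\subseteq\mathbb R^n$. Throughout the paper $n\ge2$, and we use the following notations:

- $\dim$ is the Hausdorff dimension and $\mathcal H^\delta$ is the Hausdorff measure (see [7]);
- $\nu_-(M)$ is the number of negative eigenvalues of a symmetric matrix $M$;
- a point $x$ is *regular* if $\nabla f(x)\neq0$, and then $m(x)$ is the number of negative eigenvalues of the form $\nabla^2f(x)$ restricted to $\nabla f(x)^\perp$;
- $\delta(m)=\min\{n-\frac m2,\ n-m+1\}$;
- for $X\subseteq D$, $X^*$ is the set of $x\in X$ such that $f$ is nonconstant on every neighbourhood of $x$ in $X$.

Condition (1.1) is void on a level set, which is the reason for introducing $X^*$. Since $\mathbb R^n$ has a countable base, $X\setminus X^*$ lies in countably many level sets.

We first choose coordinates near a regular point $x^0$. Set $m=m(x^0)$ and $l=n-1-m$. After a rigid motion we may write $x=(u,x_n)$ and $u=(\xi,\eta)\in\mathbb R^l\times\mathbb R^m$, where $\nabla f(x^0)$ points along the positive $x_n$-axis and $\nabla^2f(x^0)$ is negative definite on the $\eta$-space.

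The map $x\mapsto(u,t)=(u,f(x))$ has a local $C^2$ inverse $(u,t)\mapsto(u,-\psi(u,t))$. Setting $f_n=\partial f/\partial x_n>0$ and differentiating $f(u,-\psi(u,t))=t$, we get

$$\nabla f=f_n\begin{pmatrix}\psi_u\\1\end{pmatrix},\qquad \psi_t=-\frac1{f_n},\qquad \psi_{uu}=\frac{J^T\nabla^2f\,J}{f_n},\quad\text{where } J=\begin{pmatrix}I\\-\psi_u^T\end{pmatrix}.$$

The columns of $J$ are a basis of $\nabla f^\perp$, so $\nu_-(\psi_{uu})=m(x)$. We work in a small box $R$ of the $(\xi,\eta,t)$-space on which the change of coordinates is bi-Lipschitz and, for some $c,C>0$,

$$c\le-\psi_t\le C,\qquad \|\psi_{uu}\|\le C,\qquad \psi_{\eta\eta}\preceq-cI. \tag{2.1}$$

If $x$ and $y$ have coordinates $(u,t)$ and $(u',r)$, then $\nabla f(x)^T(y-x)=-f_n(x)E(x,y)$, where

$$E(x,y)=\psi(u',r)-\psi(u,t)-\psi_u(u,t)^T(u'-u).$$

Thus (1.1) says that $E(x,y)>0$ whenever $r<t$.

The idea of deducing a graph structure from a two-point inequality goes back to Minty [14], and it was used locally by McCann, Pass and Warren [12]. Here the graph is Lipschitz in $\xi$ but only $\frac12$-Hölder in $t$.

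**Theorem 2.1** *Let $f\in C^2(D)$ be pseudoconvex on $X\subseteq D$, and let $j\ge0$ be an integer. Then the set of regular points $x\in X^*$ with $m(x)\ge j$ has $\sigma$-finite $\mathcal H^{\delta(j)}$ measure. In particular, its dimension is at most $\delta(j)$.*

**Proof** Use the above coordinates at a point $x^0$ of this set. Let $x,y\in X$ have coordinates in $R$, with $r<t$. Taylor's formula and (2.1) give

$$0<E(x,y)\le C(t-r)+\tfrac C2|\xi-\xi'|^2+C|\xi-\xi'|\,|\eta-\eta'|-\tfrac c2|\eta-\eta'|^2 .$$

Hence there is a constant $C_1$ such that

$$|\eta-\eta'|^2\le C_1\left(|\xi-\xi'|^2+|t-r|\right) \tag{2.2}$$

for any two points of $X$ in the box with different values of $f$.

If $x\in X^*$, then (2.2) holds for $t=r$ as well. Otherwise it would fail for the pair $\tilde x,y$ whenever $\tilde x\in X$ is near $x$. This would force $f(\tilde x)=f(y)$ for all such $\tilde x$, against $x\in X^*$.

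We now cover the part of $X^*$ in the box in two ways. First, divide the $(\xi,t)$-space into cells of side $\varepsilon$ in $\xi$ and $\varepsilon^2$ in $t$. By (2.2) we obtain a cover by $O(\varepsilon^{-l-2})$ sets of diameter $O(\varepsilon)$.

Second, use cells of side $\varepsilon$ in both $\xi$ and $t$. Over each cell $\eta$ varies by $O(\sqrt\varepsilon)$, so $O(\varepsilon^{-l-1-m/2})$ cubes of side $\varepsilon$ suffice.

The two exponents are $l+2=n-m+1$ and $l+1+\frac m2=n-\frac m2$. So this part of $X^*$ has finite $\mathcal H^{\delta(m)}$ measure, and $\delta(m)\le\delta(j)$. Countably many such neighbourhoods cover the set in the statement. □

To show that the bound is attained, we use Hilbert's curve $\gamma=(\gamma_1,\gamma_2):[0,1]\to[0,1]^2$ (see [16]). It is $\frac12$-Hölder. For every $i$, it maps the $4$-adic intervals of length $4^{-i}$ onto the dyadic squares of side $2^{-i}$, one interval to each square. McClure [13] proved that the graph of $\gamma_1$ has dimension $\frac32$; we include the estimate that we need.

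**Theorem 2.2** *Let $f\in C^2(D)$, and assume that $m(x)=m$ on a nonempty open set $V$ of regular points. Then $V$ contains a set $X=X^*$, homeomorphic to a closed cube of dimension $n-m$, such that:*

*i) $f$ is pseudoconvex on $X$;*

*ii) every nonempty relatively open subset of $X$ has positive and finite $\mathcal H^{\delta(m)}$ measure.*

**Proof** Take a box $R$ corresponding to a subset of $V$. Since $\psi_{\eta\eta}$ is invertible, we may use $h=\psi_\eta$ as a local coordinate in place of $\eta$. This gives a Lipschitz $C^1$ function $\eta(\xi,h,t)$ on a small box centred at some $(\xi^0,h^0,t^0)$, whose points correspond to points of $R$.

For fixed $h$ and $t$, consider the partial Legendre transform

$$F(\xi)=\psi(\xi,\eta(\xi,h,t),t)-h^T\eta(\xi,h,t).$$

We have $\nabla F=\psi_\xi$ and $\nabla^2F=\psi_{\xi\xi}-\psi_{\xi\eta}\psi_{\eta\eta}^{-1}\psi_{\eta\xi}$. Both $\psi_{uu}$ and $\psi_{\eta\eta}$ have exactly $m$ negative eigenvalues. Hence this Schur complement is positive semidefinite, and $F$ is convex.

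Let $x,y$ have new coordinates $(\xi,h,t)$ and $(\xi',h',r)$, with $r<t$. Set $\eta'=\eta(\xi',h',r)$ and $\eta''=\eta(\xi',h,t)$. Then

$$\begin{aligned}E(x,y)={}&\big[\psi(\xi',\eta',r)-\psi(\xi',\eta',t)\big]\\&+\big[\psi(\xi',\eta',t)-\psi(\xi',\eta'',t)-h^T(\eta'-\eta'')\big]\\&+\big[F(\xi')-F(\xi)-\nabla F(\xi)^T(\xi'-\xi)\big].\end{aligned}$$

The first bracket is at least $c(t-r)$. The second is at least $-\frac C2|\eta'-\eta''|^2$, because $\psi_\eta(\xi',\eta'',t)=h$. The third is nonnegative. Consequently, for a constant $C_2$,

$$E(x,y)\ge c(t-r)-C_2\left(|h-h'|^2+(t-r)^2\right). \tag{2.3}$$

Define $W:[0,1]\to\mathbb R^m$ by $W=\gamma_1$ if $m=1$, and by $W=(\gamma_1,\gamma_2,0,\dots,0)$ if $m\ge2$. If $m=0$, both $h$ and $W$ are absent. Let $X$ be given by

$$\|\xi-\xi^0\|_\infty\le\varepsilon,\qquad 0\le t-t^0\le\varepsilon,\qquad h=h^0+\varepsilon W(t-t^0).$$

This set is homeomorphic to a cube of dimension $n-m$, and $X=X^*$. If $L$ is the Hölder constant of $W$, then (2.3) gives

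$$E(x,y)\ge(c-C_2L^2\varepsilon^2-C_2\varepsilon)(t-r)$$

on $X$. For small $\varepsilon$ this proves i).

Finiteness in ii) follows from the proof of Theorem 2.1. For positivity, note that $X$ is bi-Lipschitz equivalent to the product of an $l$-cube and the graph of $W$ over $[0,\varepsilon]$. The case $m=0$ is clear. If $m\ge2$, every nonempty relatively open subset of this product projects onto a set with interior points in the $(\xi,h_1,h_2)$-space, whose dimension is $l+2=\delta(m)$.

Let $m=1$ and $\rho=4^{-i}$. A $4$-adic interval of length $\rho$ is mapped by $\gamma$ onto a square of side $2^{-i}$. A vertical strip of width $\rho$ meets at most $3\cdot2^i$ of its dyadic subsquares of side $\rho$, and each of these corresponds to an interval of length $\rho^2$. So the parameters in that interval which are sent into the strip have measure at most $3\rho^{3/2}$.

Therefore the measure $d\xi\,dt$, carried to the product, gives mass at most $6\rho^{l+3/2}$ to each cube of side $\rho$ parallel to the axes. It is positive on nonempty relatively open sets. Since $l+\frac32=n-\frac12$, the mass distribution principle [7] yields ii). □

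For $m=0$ this is a local form of Crouzeix's sufficient condition [6]. Together, the two theorems leave only three possibilities for an analytic function.

**Corollary 2.1** *Let $f$ be real analytic and nonconstant on a connected open set $D$. Let $\mu$ be the least integer such that $m(x)=\mu$ on some nonempty open set of regular points. The largest dimension of a set on which $f$ is pseudoconvex is $n$ if $\mu=0$, $n-\frac12$ if $\mu=1$, and $n-1$ if $\mu\ge2$.*

**Proof** The zero set of a nonzero analytic function on $D$ has dimension at most $n-1$ (see [15]). This bound applies to the level sets of $f$, to its critical set, and to the set where the bordered Hessian has less than its maximal rank.

At a regular point the bordered Hessian has $m(x)+1$ negative eigenvalues. So, outside the last two sets, $m(x)$ is locally constant and hence at least $\mu$. Theorem 2.1 now gives the bound $\max\{\delta(\mu),n-1\}$. It is attained either by the set of Theorem 2.2 or by the level set through a regular point. □

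## 3 Maximal domains of pseudoconvexity

Consider the function

$$f(x)=\frac{N(x)}{v(x)},\qquad x\in D=\{x\in\mathbb R^n:\ v(x)>0\}\neq\emptyset, \tag{3.1}$$

where $N$ and $v$ are nonproportional polynomials of degree at most two. The level sets and the critical set of $f$ lie in zero sets of nonzero polynomials, so they have dimension at most $n-1$.

Set $\hat x=(x,1)$, and define the symmetric pencil $M_t=M_0-tB$ of order $n+1$ by

$$\hat x^TM_t\hat x=2\big(N(x)-tv(x)\big). \tag{3.2}$$

Differentiating $N-tv=v(f-t)$ at a point $x$ with $f(x)=t$, we obtain

$$v(x)\nabla f(x)^T(y-x)=\hat x^TM_t\hat y, \tag{3.3}$$

and $v(x)\,w^T\nabla^2f(x)w=(w,0)^TM_t(w,0)$ for $w\perp\nabla f(x)$. In particular, $x$ is critical if and only if $M_t\hat x=0$.

Suppose that $z$ is isotropic for a symmetric matrix $M$, that is $z^TMz=0$, and that $Mz\ne0$. Splitting off a plane of signature $(1,1)$ containing $z$, we see that $M$ has $\nu_-(M)-1$ negative eigenvalues on $(Mz)^\perp$. For a regular point $x$ and $z=\hat x$, this hyperplane is $\mathbb R\hat x\oplus(\nabla f(x)^\perp\times\{0\})$. Hence

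$$m(x)=\nu_-(M_{f(x)})-1. \tag{3.4}$$

The next lemma collects standard facts (see [2, 8]).

**Lemma 3.1** *Let $\nu_-(M)=1$ and $e^TMe<0$, and set $K=\{z:\ z^TMz\le0,\ e^TMz\le0\}$. Then:*

*i) $K$ is a closed convex cone, $\{z:z^TMz\le0\}=K\cup(-K)$, and a vector $z\in K$ satisfies $e^TMz=0$ if and only if $Mz=0$;*

*ii) if $z,w\in K\setminus\operatorname{Ker}M$, then $z^TMw\le0$, with equality only if $z,w$ are isotropic and proportional modulo $\operatorname{Ker}M$;*

*iii) every linear form which is nonpositive on $K$ is of the kind $z\mapsto w^TMz$, with $w\in K$.*

**Proof** In suitable coordinates $z^TMz=|z_+|^2-z_0^2$, and $e^TMz$ is a negative multiple of $z_0$. Then $K=\{z:z_0\ge|z_+|\}$, and the assertions follow from the Cauchy–Schwarz inequality. □

We call $K$ and $-K$ the *nappes* of $M$. Part i) of the following lemma is essentially due to Yildiran [18] (see also [3]). We give a short proof in the form that we need.

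**Lemma 3.2** *i) The set $\{t:\nu_-(M_t)\le1\}$ has at most two connected components.*

*ii) If $x$ is critical, $t=f(x)$ and $\nu_-(M_t)\ge1$, then $\nu_-(M_{t+\varepsilon})\ge2$ for all small $\varepsilon>0$.*

**Proof** i) Otherwise there are $t_1<\dots<t_5$ with $\nu_-(M_{t_i})\le1$ for odd $i$ and $\nu_-(M_{t_i})\ge2$ for even $i$. Add a small positive multiple of $I$ to $M_0$. The second smallest eigenvalue is then positive for odd $i$ and negative for even $i$. This persists under small perturbations, so we may assume that $B$ is invertible and that $B^{-1}M_0$ has simple eigenvalues.

The space splits into the invariant lines of the real eigenvalues and the invariant planes of the conjugate pairs. These are mutually orthogonal for every $M_t$. On a plane $M_t$ is nondegenerate for all real $t$, so its inertia is constant. On a line $\nu_-$ is monotone in $t$.

Thus $\nu_-(M_t)=g_1(t)+g_2(t)$, where both terms are nonnegative integers, $g_1$ is nondecreasing and $g_2$ is nonincreasing. We get $g_1(t_2)>g_1(t_1)$ and $g_1(t_4)>g_1(t_3)$. So $g_1(t_5)\ge2$, a contradiction.

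ii) Take $e$ with $e^TM_te<0$. Since $M_t\hat x=0$, the Gram matrix of $\hat x,e$ with respect to $M_{t+\varepsilon}$ is

$$\begin{pmatrix}-2\varepsilon v(x)&O(\varepsilon)\\O(\varepsilon)&e^TM_te+O(\varepsilon)\end{pmatrix},$$

which is negative definite for small $\varepsilon>0$. □

To state the main result, we introduce the following objects.

- $T=\{t\ge\inf_Df:\ \nu_-(M_t)=1\}$. By (3.2), $\nu_-(M_t)\ge1$ for $t>\inf_Df$. So, by Lemma 3.2, $T$ has at most two components.
- An *orientation* of a component of $T$ is the family of nappes $K_t$ defined by a continuous field $e(t)$ with $e(t)^TM_te(t)<0$. Such a field exists, because the negative eigenvalue is simple. For two such fields $e(t)^TM_t\tilde e(t)$ never vanishes, so there are exactly two orientations.
- When $T\neq\emptyset$, let $T'$ be either $T$ or its lowest component, with an orientation chosen on each component of $T'$. The associated set $\Omega$ consists of the points $x\in D$ such that:

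  a) $f(x)\in T'$, or $M_{f(x)}$ is positive semidefinite;

  b) $\hat x\in K_t\setminus\operatorname{Ker}M_t$, that is $e(t)^TM_t\hat x<0$, for all $t\in T'$ with $t\ge f(x)$.

There are at most $4+2=6$ sets $\Omega$, and none if $T=\emptyset$.

A nonempty set is *thick* if all its nonempty relatively open subsets have dimension greater than $n-\frac12$. Every nonempty set contained in the closure of its interior is thick, and so are many sets of Lebesgue measure zero.

**Theorem 3.1** *Consider the function (3.1).*

*i) $f$ is pseudoconvex on each of the sets $\Omega$.*

*ii) $f$ is pseudoconvex on a thick set $X\subseteq D$ if and only if $X$ is contained in one of the sets $\Omega$.*

*iii) If $f$ is pseudoconvex on $X\subseteq D$ and $\dim X>n-\frac12$, then $\dim(X\setminus\Omega)\le n-\frac12$ for one of the sets $\Omega$.*

*iv) Assume that $\nu_-(M_t)=2$ on an open interval which meets $f(D)$. Then $f$ is pseudoconvex on a nonempty compact set, disjoint from every $\Omega$, all of whose nonempty relatively open subsets have dimension $n-\frac12$.*

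**Proof** i) Let $x,y\in\Omega$ with $f(y)<f(x)=t$. Then $\hat y^TM_t\hat y<0$, so $t\in T'$ by a). By b), both $\hat x$ and $\hat y$ belong to $K_t\setminus\operatorname{Ker}M_t$. Lemma 3.1 gives $\hat x^TM_t\hat y<0$, and (3.3) gives (1.1).

ii) Sufficiency follows from i). We prove necessity in three steps.

*Step 1: the inertia on $X$.* Let $G$ be the set of regular $x\in X$ with $f(x)\in T$. By (3.4), a point of $X\setminus G$ is critical, or lies in $X\setminus X^*$, or is a regular point of $X^*$ with $m(x)\ge1$. Theorem 2.1 gives $\dim(X\setminus G)\le n-\frac12$. Since $X$ is thick,

$$\text{every }x\in X\text{ is a limit of points of }G\text{ with values different from }f(x). \tag{3.5}$$

Thus $T\ne\emptyset$. By lower semicontinuity, $\nu_-(M_{f(x)})\le1$ on $X$.

*Step 2: critical points.* A critical point $x\in X$ minimizes $f$ on $X$. By (3.5), $f(x)$ is then a limit of larger values belonging to $T$. By Lemma 3.2 ii), $M_{f(x)}$ is positive semidefinite.

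*Step 3: the orientation.* If $T$ has two components and $f(X)$ meets the upper one, take $T'=T$. Otherwise let $T'$ be the lowest component. Then a) holds on $X$.

Fix a component $I$ of $T'$ and a field $e(t)$ on it. Set

$$X_I=\{x\in X:\ f(x)\le t\text{ for some }t\in I\}.$$

Let $x\in X_I$ and $t\in I$, with $t\ge f(x)$. We have $\hat x^TM_t\hat x\le0$. We also have $M_t\hat x\neq0$, by (3.2) if $t>f(x)$ and by Step 2 if $t=f(x)$. So $e(t)^TM_t\hat x$ is nonzero, and its sign $\sigma(x)$ does not depend on $t$. It remains to show that $\sigma$ is constant on $X_I$, since then one orientation of $I$ satisfies b).

We may assume $X_I\ne\emptyset$. Then $f(X)$ meets $I$. For the upper component this follows from the choice of $T'$. For the lowest one, a point $x\in X_I$ with $f(x)\notin I$ has $M_{f(x)}$ positive semidefinite. Thus $f(x)=\inf_Df$, and the values supplied by (3.5) eventually lie in $I$. Applying (3.5) once more, we find $x^1,x^2\in X$ with distinct values in $I$.

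If $x,y\in X$ and $f(y)<f(x)=t\in I$, then $\hat x^TM_t\hat y<0$ by (3.3), so $\sigma(x)=\sigma(y)$ by Lemma 3.1. In particular, $\sigma(x^1)=\sigma(x^2)$. Any $x\in X_I$ has $f(x)\neq f(x^i)$ for some $i$, and the larger of these two values is in $I$. Hence $\sigma(x)=\sigma(x^i)$, as required.

iii) Remove from $X$ all its relatively open subsets of dimension at most $n-\frac12$. Their union is a countable union of such sets, so it obeys the same bound. What remains is thick, and ii) applies to it.

iv) By (3.4), $m(x)=1$ on the nonempty open set of regular points with values in the given interval. By a), this set is disjoint from every $\Omega$. Apply Theorem 2.2. □

## 4 The case of an affine denominator

Consider now the function studied in [5],

$$f(x)=\frac{\frac12x^TQx+q^Tx+q_0}{d^Tx+d_0},\qquad x\in D=\{x:\ v(x)=d^Tx+d_0>0\}, \tag{4.1}$$

where $Q$ is symmetric and $d\ne0$. If $Q$ is positive semidefinite, it is classical that $f$ is pseudoconvex on $D$ (see [10]). We therefore assume $k=\nu_-(Q)\ge1$. Here

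$$M_t=\begin{pmatrix}Q&q-td\\(q-td)^T&2(q_0-td_0)\end{pmatrix}.$$

Suppose that $q-td$ is not in the range of $Q$, and take $w\in\operatorname{Ker}Q$ with $w^T(q-td)\neq0$. The vector $(w,0)$ is isotropic, and $(M_t(w,0))^\perp=\mathbb R^n\times\{0\}$. So $\nu_-(M_t)=k+1$. Unless both $q$ and $d$ lie in the range of $Q$, this happens for all $t$ with at most one exception.

If instead $Qs=-q$ and $Q\bar x=d$, we introduce the polynomial of [5],

$$p(t)=d^T\bar x\,t^2+2(d^Ts+d_0)t+s^TQs-2q_0 .$$

Completing the square, we obtain

$$(x,\lambda)^TM_t(x,\lambda)=\big(x-\lambda(s+t\bar x)\big)^TQ\big(x-\lambda(s+t\bar x)\big)-p(t)\lambda^2. \tag{4.2}$$

Thus $\nu_-(M_t)=k$ on $P=\{t:p(t)\le0\}$, and $\nu_-(M_t)=k+1$ elsewhere. We consider the condition

**(H)** there exist $s,\bar x$ with $Qs=-q$ and $Q\bar x=d$, and $P$ has nonempty interior.

For $k=1$, (H) is the union of the six cases of [5, Theorem 2.5]. If (H) fails, then $\nu_-(M_t)=k+1$ for all $t$ with at most one exception.

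Along a direction $w$ with $w^TQw<0$ and $d^Tw>0$, $f$ tends to $-\infty$. In the same way, $f(D)=\mathbb R$ when $Q$ is indefinite. If $Q$ is negative semidefinite and (H) holds, then $d^T\bar x<0$, so $P$ is unbounded below. Hence (H) always implies that $f(D)$ meets the interior of $P$.

When $k=1$ and (H) holds, let $e$ be an eigenvector of $Q$ for its negative eigenvalue, and set:

- $P_\infty=\{t:\ p(r)\le0\text{ for all }r\ge t\}$;
- $\Omega^\pm=\{x\in D:\ f(x)\in P_\infty\}\cup\{x\in D:\ f(x)\in P,\ \pm e^T\nabla f(x)>0\}$.

**Theorem 4.1** *Consider the function (4.1) with $k\ge1$.*

*i) If $k=1$ and (H) holds, then $f$ is pseudoconvex on the whole of $\Omega^+$ and on the whole of $\Omega^-$. These sets contain no critical point.*

*ii) $f$ is pseudoconvex on a thick set $X\subseteq D$ if and only if $k=1$, (H) holds, and $X\subseteq\Omega^+$ or $X\subseteq\Omega^-$.*

**Proof** We identify the sets $\Omega$ of Theorem 3.1. No $M_t$ is positive semidefinite, and $\inf_Df=-\infty$. If $k\ge2$ or (H) fails, then $T$ has at most one point, so no $\Omega$ contains a thick set.

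Otherwise $T=P$. Its components are $P_\infty$ and the lower interval $P_0=P\setminus P_\infty$, one of which may be missing. By Lemma 3.2 ii), no critical point has its value in $P_\infty$. This proves the last assertion of i).

The orientations are given by the constant fields $\pm(e,0)$. So b) prescribes the sign of

$$g_x(t)=(e,0)^TM_t\hat x=e^T(Qx+q-td).$$

By Lemma 3.1, $g_x(t)\ne0$ for $t\in P$ with $t>f(x)$. The same is true for $t=f(x)\in P$ when $x$ is regular.

If $P_\infty\ne\emptyset$, then $\bar x^TQ\bar x=d^T\bar x\le0$, so $e^Td=e^TQ\bar x\ne0$. Letting $t\to+\infty$, we see that $g_x(t)$ has the sign of $-e^Td$ for all $x\in D$ and all $t\in P_\infty$ with $t\ge f(x)$. Thus the part of b) concerning $P_\infty$ holds everywhere for one orientation, and nowhere for the other.

The part of b) concerning $P_0$ is void if $f(x)\in P_\infty$. If $f(x)\in P_0$, it reduces to prescribing the sign of $g_x(f(x))=v(x)e^T\nabla f(x)$.

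Consequently $\Omega^+$ and $\Omega^-$ are among the sets $\Omega$, and every $\Omega$ is contained in one of them. Theorem 3.1 completes the proof. □

The next theorem makes no assumption on the set and covers every value of $k\geq1$.

**Theorem 4.2** *Consider the function (4.1) with $k\ge1$. Set $\mu=k-1$ if (H) holds, and $\mu=k$ otherwise.*

*i) If $f$ is pseudoconvex on $X\subseteq D$, then $X^*$ has $\sigma$-finite $\mathcal H^{\delta(\mu)}$ measure.*

*ii) $f$ is pseudoconvex on a compact connected set $X=X^*$ with $0<\mathcal H^{\delta(\mu)}(X)<\infty$.*

*iii) The largest dimension of a set on which $f$ is pseudoconvex is as follows:*

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| (H) holds | $n$ | $n-\frac12$ | $n-1$ |
| (H) fails | $n-\frac12$ | $n-1$ | $n-1$ |

**Proof** By (3.4), $m(x)\ge\mu$ at all regular points, with one possible exception. When (H) fails, there may be a single level on which $m(x)=k-1$. On that level, (2.2) with $t=r$ shows that the regular points of $X^*$ lie locally in Lipschitz graphs over subsets of $\mathbb R^{n-k}$.

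The critical points in $X$ minimize $f$ on $X$, so they share one value $t$. They satisfy $Qx=td-q$, and therefore lie in an affine space of dimension at most $n-k$. Since $n-k\le\delta(\mu)$, i) follows from Theorem 2.1.

We have $m(x)=\mu$ on a nonempty open set of regular points. Under (H), this is because $f(D)$ meets the interior of $P$. Hence Theorem 2.2 gives ii), and Corollary 2.1 gives iii). □

**Remark 4.1** Theorem 4.1 also corrects two details of [5, Theorem 2.5]. In case vi) of that theorem the roots $\alpha_1<\alpha_2$ of $p$ are interchanged: the region is $\alpha_1\le f\le\alpha_2$, as in Example 3.2 of that paper. Moreover, for negative semidefinite $Q$ the sign condition is needed even on open convex sets. All the values of $-x_2^2/(x_2+4)$ lie in $P$, yet this function attains its maximum inside $D$.

**Example 4.1** Consider $f(x_1,x_2)=\dfrac{x_1^2-x_2^2}{x_2+4}$, as in [5, Example 2.1]. We have $P=(-\infty,0]\cup[16,+\infty)$. With $e=(0,1)^T$,

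$$\Omega^\pm=\{x\in D:\ |x_1|\ge x_2+8\}\cup\{x\in D\setminus\{0\}:\ \mp x_2\ge|x_1|\}.$$

Each set has three connected components, and (1.1) also holds between points of different components. The region $0<f<16$ contains an arc of dimension $\frac32$ on which $f$ is pseudoconvex. It contains no set of larger dimension with this property.

## 5 Convex domains and the nonnegative orthant

The regions found in [5] need not be convex. We now determine the open convex domains which are maximal with respect to inclusion.

Assume $k=1$ and (H), and set $z_t(x)=x-s-t\bar x$. Then $Qz_t(x)=Qx+q-td$. From (4.2) and the definition of $p$,

$$z_t(x)^TQz_t(x)=2v(x)(f(x)-t)+p(t),\qquad \bar x^TQz_t(x)=v(x)-\tfrac12p'(t). \tag{5.1}$$

Let $I$ be a component of $P$, with endpoints $-\infty\le\alpha<\beta\le+\infty$. We associate with it a nappe $K$ of $Q$ and an open convex set $U$:

- if $\beta<+\infty$, then $K$ is either nappe, and $U=\{x\in D:\ z_\beta(x)\in\operatorname{int}K\}$;
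- if $\beta=+\infty$, then $K$ is the nappe containing $-\bar x$, and $U=D$.

By (5.1), $z_t(x)$ stays in the interior of one nappe as $t$ runs over the values in $I$ greater than $f(x)$. Letting $t$ tend to $\beta$, we obtain

$$x\in U\ \Rightarrow\ f(x)<\beta\ \text{ and }\ z_t(x)\in K\text{ for all }t\in I,\ t\ge f(x). \tag{5.2}$$

**Theorem 5.1** *Consider the function (4.1) with $k=1$, and assume (H). The maximal open convex subsets of $D$ on which $f$ is pseudoconvex are the nonempty sets in the following list, where $I$ and $K$ vary as above:*

*i) the set $U$, if $\alpha=-\infty$;*

*ii) the sets $U_w=\{x\in U:\ w^T(Qx+q-\alpha d)>0\}$, with $w\in K$, $w^TQw=0$ and $d^Tw=1$, if $\alpha$ is finite.*

*Every nonempty open convex subset of $D$ on which $f$ is pseudoconvex lies in one of them.*

**Proof** If $\alpha$ is finite, (5.2) and Lemma 3.1 give

$$x\in U,\quad w\in K,\quad w^TQz_\alpha(x)>0\ \Rightarrow\ f(x)>\alpha. \tag{5.3}$$

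So $\alpha<f<\beta$ on every listed set. If $\beta$ is finite, then $p<0$ on $(\alpha,\beta)$. Hence $z_{f(x)}(x)\in\operatorname{int}K$, and $e^T\nabla f$ has a constant strict sign on the set. Whether or not $\beta$ is finite, the set lies in $\Omega^+$ or in $\Omega^-$, so $f$ is pseudoconvex on it.

Conversely, let $f$ be pseudoconvex on a nonempty open convex set $S$. By Theorem 4.1, $S$ has no critical points, and $f(S)$ is an open interval contained in a component $I$ of $P$. If $\beta$ is finite, the constant sign of $e^T\nabla f$ selects a nappe $K$ for which $S\subseteq U$. If $\beta=+\infty$, this inclusion is trivial.

Let $\alpha$ be finite. By (5.1), the open convex set $z_\alpha(S)$ is disjoint from $K$. Separation and Lemma 3.1 iii) give $w\in K$ with $w^TQz_\alpha>0$ on $S$. Any such $w$ has $d^Tw>0$, because for $x\in S$

$$w^TQz_\alpha(x)=w^TQz_{f(x)}(x)+(f(x)-\alpha)\,d^Tw,$$

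and the first term on the right is nonpositive.

Since $p'(\alpha)\le0$, (5.1) gives $\bar x^TQz_\alpha>0$ on $D$. Hence $\bar x\notin K$, for otherwise the previous remark would give $0<d^T\bar x=\bar x^TQ\bar x\le0$. So the half-line $w+\lambda\bar x$, $\lambda\ge0$, leaves $K$. Replace $w$ by the last point of this half-line in $K$. It is isotropic and still satisfies $w^TQz_\alpha>0$ on $S$. After normalization, $S\subseteq U_w$.

It remains to prove maximality. Listed sets belonging to different pairs $(I,K)$ are disjoint, so we need only consider an inclusion $U_w\subseteq U_{w'}$ for the same pair.

For large $\lambda$, the point $x=s+\alpha\bar x+\lambda w$ belongs to $U$. Indeed, $v(x)\to+\infty$ as $\lambda\to+\infty$. For finite $\beta$ we also have

$$z_\beta(x)^TQz_\beta(x)=-2\lambda(\beta-\alpha)+(\beta-\alpha)^2d^T\bar x<0,$$

and $e^TQz_\beta(x)$ has the sign of $e^TQw$.

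Since $w^TQz_\alpha(x)=0$ and $Qw\ne0$, the point $x$ is in the closure of $U_w$. Thus $w'^TQw\ge0$. Lemma 3.1 ii) and the normalization give $w-w'\in\operatorname{Ker}Q$, so $U_w=U_{w'}$. □

The characterization of pseudoconvexity on $\mathbb R^n_+$ in [5, Theorem 3.3] contains one condition which is not expressed through the data. It requires $f\ge\alpha$ on $\mathbb R^n_+$, where $P_\infty=[\alpha,+\infty)$, and it is made explicit there for $n\le3$ only. Theorem 5.1 handles every $n$. A related reduction to convex programs, for strict copositivity of matrices with one negative eigenvalue, is due to Jargalsaikhan [9].

**Corollary 5.1** *Consider the function (4.1) with $k=1$, $d\in\mathbb R^n_+$ and $d_0>0$. Assume (H) and $P_\infty=[\alpha,+\infty)$, with $\alpha$ finite. Then $f\ge\alpha$ on $\mathbb R^n_+$ if and only if there exists $w$ such that*

$$d^Tw=1,\qquad Qw\in\mathbb R^n_+,\qquad (q-\alpha d)^Tw\ge0,\qquad w^TQw\le0. \tag{5.4}$$

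*Moreover, $w^TQw$ is convex on the hyperplane $d^Tw=1$, so (5.4) is decided by one convex quadratic program.*

**Proof** If $f\ge\alpha$ on $\mathbb R^n_+$, Theorems 4.1 and 5.1 give $\operatorname{int}\mathbb R^n_+\subseteq U_w$ for some $w$. The affine function defining $U_w$ is then nonnegative on $\mathbb R^n_+$, and (5.4) follows.

Conversely, assume (5.4). From $\bar x^TQw=1$ and $-\bar x\in K$ we get $w\in K$ and $Qw\ne0$. Hence $w^TQz_\alpha>0$ on $\operatorname{int}\mathbb R^n_+$. By (5.3) and continuity, $f\ge\alpha$ on $\mathbb R^n_+$.

Finally, $z^TQz<0$ implies $d^Tz=\bar x^TQz\neq0$, by Lemma 3.1. So $Q$ is positive semidefinite on $d^\perp$. □

**Example 5.1** For the four-dimensional data of [5, Example 4.1] we have $\alpha=0$. The vector $w=\frac18(4,-3,6,-3)^T$ gives $d^Tw=1$, $Qw=\frac18(6,4,0,4)^T$, $q^Tw=\frac{11}2$ and $w^TQw=0$. This proves pseudoconvexity on $\mathbb R^4_+$ without examining the faces of the orthant.
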